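# Depth Separation with Multilayer Mean-Field Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Zhou and Ge (2023) proved that clipped gradient flow on a three-layer mean-field network of polynomial width learns $\mathrm{ReLU}(1-\|x\|)$, which two-layer networks of polynomial width cannot approximate. We give a short, self-contained proof for the same network, distribution, initialization and dynamics. The main step is a sign condition, valid at every input, that keeps the first-layer weight matrix almost parallel to its initial value. Convergence then follows from an explicit potential in two variables. The bound on the training time also improves from $O(d^3/\varepsilon)$ to $9d/\varepsilon$.

## 1 Introduction

A depth separation exhibits a function that is cheap for deep networks and expensive for shallow ones. Building on Eldan and Shamir (2016), Safran et al. (2019) showed that $f_*(x)=\mathrm{ReLU}(1-\|x\|)$ separates three layers from two. Ren et al. (2023) made this separation algorithmic: gradient flow on both hidden layers finds a good three-layer approximation in polynomial time. Their argument takes about forty lemmas. This paper proves the same theorem with nine short ones.

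We first describe the network and our method. Section 2 states the theorem, Section 3 looks at infinite width, and Section 4 gives the finite-width argument. The appendices contain the remaining proofs in full. No lemma of Ren et al. (2023) is assumed.

### 1.1 The Learner Network

Let $\sigma$ be the ReLU, and let $\mathbb E_i$ and $\mathbb E_j$ denote averages over $i\in[m_1]$ and $j\in[m_2]$. The network is

$$
N(w,x)=\|w\|\sigma(w\cdot x),\qquad F(x)=\mathbb E_i N(w_i,x),\qquad f(x)=\mathbb E_j\,\sigma\big(b_j-a_jF(x)\big).
$$

Our $a_j$ is the negative of the second-layer weight in Ren et al. (2023).

### 1.2 Main Result and Techniques

**Theorem 1.1 (Main result, informal).** *With $m_1=\mathrm{poly}(d,1/\varepsilon)$ and any $m_2$, clipped gradient flow from random initialization reaches loss $\varepsilon$ by time $9d/\varepsilon$, with probability at least $1-1/\mathrm{poly}(d,1/\varepsilon)$.*

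The difficulty is to keep $F$ close to a radial function $\alpha\|x\|$ for polynomial time. The original proof has four phases. In the last one it splits the loss into three terms and the input space into three regions, and tracks coupled $L^2$ and $L^\infty$ errors of $F$.

We instead track the angle between the first-layer weight matrix and its initial value. Let $S(x)$ be the signal that is backpropagated to $F(x)$, and let $\tilde S(x)$ be the same signal with $\alpha\|x\|$ in place of $F(x)$. Since $\tilde S$ is radial, it only rescales the weight matrix. The loss at each input is convex in the feature over the relevant range, so

$$
\big(S(x)-\tilde S(x)\big)\big(F(x)-\alpha\|x\|\big)\le 0. \tag{1}
$$

Up to a positive factor, the expectation of this product is the leading term in the derivative of the squared angle. It can therefore be dropped, and the remaining terms are too small to matter in polynomial time.

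### 1.3 Related Works

**Algorithmic depth separation.** The only earlier proof of this theorem that we know is that of Ren et al. (2023). We reuse several of their ideas: the comparison with $\alpha\|x\|$, the fact that radial signals only rescale the first layer, and an initial stage driven by the heavy tail. The monotonicity of the second-layer spread, the balance between layers, and the use of boundary checks also come from their proof. Safran and Lee (2022) and Nichani et al. (2023) prove optimization-based separations for other targets and training procedures.

**Finite-width mean-field analysis.** Glasgow et al. (2025) and Glasgow and Bruna (2026) control finite-width fluctuations using a positive semidefinite interaction term, of which (1) is a nonlinear relative. Their results concern one hidden layer and do not cover the present setting. Controlling the distance to a reference point by convexity and linearization is familiar from the kernel regime (Ji and Telgarsky, 2020). Here we do so after dividing out a common scale.

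**Single neurons and homogeneous networks.** Inequality (5) below is standard in single-neuron learning (Kakade et al., 2011; Frei et al., 2020). Our conservation law is an instance of balancedness (Du et al., 2018). Our potential is of the mirror-flow kind used for reparameterized models (Woodworth et al., 2020).

## 2 Preliminaries

**Notations.** We write $\bar x=x/\|x\|$ and $\sigma'=\mathbf 1_{(0,\infty)}$, and $p=q\pm r$ means $|p-q|\le r$. Gradients of $N$ are taken in $w$:

$$
\nabla N(w,x)=\bar w\,\sigma(w\cdot x)+\|w\|\sigma'(w\cdot x)\,x,\qquad \|\nabla N(w,x)\|\le 2\|w\|\|x\|.
$$

Let $\kappa=\mathbb E\,\sigma(u\cdot v)$, where $u$ is uniform on the unit sphere and $v$ is any unit vector. Writing a standard Gaussian vector as its norm times $u$ gives $1/\sqrt{2\pi}\le\kappa\sqrt d$. Thus $1/(3\sqrt d)\le\kappa\le 1/2$. We summarize the state of the network by

$$
\rho^2=\mathbb E_i\|w_i\|^2,\quad \alpha=\kappa\rho^2,\quad (a,b)=\mathbb E_j(a_j,b_j),\quad s=a\alpha,\quad \Delta=\max_{j,k}\|(a_j,b_j)-(a_k,b_k)\|.
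$$

**Target Function and Input Distribution.** The target is $f_*(x)=\sigma(1-\|x\|)$. The input has density $(\gamma\sqrt d)^d\varphi^2(\gamma\sqrt d\,x)$, where

$$
\varphi(x)=\Big(\frac{R_d}{\|x\|}\Big)^{d/2}J_{d/2}(2\pi R_d\|x\|),\qquad R_d=\frac{\Gamma(d/2+1)^{1/d}}{\sqrt\pi},
$$

and $J_\nu$ is the Bessel function of the first kind. Here $\gamma$ is the product of the two universal constants of Safran et al. (2019), although any constant $\gamma>0$ will do. The distribution is spherically symmetric, so $\bar x$ is uniform and independent of $\|x\|$.

**Training Algorithm and Main Result.** The loss is $\mathcal L=\frac12\mathbb E_x(f-f_*)^2$. Put $\chi_j(x)=\sigma'(b_j-a_jF(x))$ and $S=(f-f_*)\,\mathbb E_j[a_j\chi_j]$. With $\Pi_R$ the projection onto the ball of radius $R$, the clipped flow is

$$
\begin{aligned}
\dot w_i&=\mathbb E_x\,\Pi_{R_w}\big[S(x)\nabla N(w_i,x)\big],\\
\dot a_j&=\mathbb E_x\,\Pi_{R_a}\big[(f-f_*)\chi_jF\big],\\
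\dot b_j&=-\mathbb E_x\,\Pi_{R_b}\big[(f-f_*)\chi_j\big].
\end{aligned}\tag{2}
$$

Initially $w_i=\sigma_1u_i$, $a_j\sim\mathcal N(0,\sigma_2^2)$ and $b_j=\sigma_r$. The $u_i$ are uniform on the unit sphere, and all draws are independent.

As in the original theorem, we assume that a solution exists. Every $b_j$ is positive at the times we consider. The kinks of the integrands then form a null set, so by dominated convergence the vector field is continuous and the solution is $C^1$.

**Theorem 2.1 (Main result).** *Fix $\sigma_r\in(0,1)$. There are constants $K,c>0$, depending only on $\gamma$ and $\sigma_r$, with the following property. Let $\varepsilon\in(0,1]$, $0<\eta\le c\varepsilon/d^6$ and $m_2\ge1$, and choose*

$$
m_1\ge\eta^{-8},\quad \sigma_1=\frac1{\sqrt d},\quad \sigma_2\le\frac{\eta^6}{\sqrt{m_2}},\quad R_w=50d,\quad R_a=Kd^3,\quad R_b=1.
$$

*Then, with probability at least $1-5\eta$, every solution of (2) has $\mathcal L(t)\le\varepsilon$ for some $t\le T:=9d/\varepsilon$.*

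Taking $\eta=c\varepsilon/d^6$ and $m_2=\Theta(1)$ gives Theorem 2.1 of Ren et al. (2023). We have not optimized the width.

In the proof, $K$ is first chosen large and then $c$ is chosen small. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\gamma$, $\sigma_r$ and $K$, but never on $c$.

## 3 The Infinite-Width Dynamics

We begin with a consequence of symmetry that holds at every width.

**Lemma 3.1.** *If $G$ is bounded and radial with bounded support, then*

$$
\mathbb E_x[GF]=\alpha\,\mathbb E_x[G\|x\|],\qquad \mathbb E_x[G\,\nabla N(w,x)]=2\kappa\,\mathbb E_x[G\|x\|]\,w.
$$

*Proof.* Conditioning on $\|x\|$ gives $\mathbb E_x[G\,N(w,x)]=\kappa\|w\|^2\,\mathbb E_x[G\|x\|]$. Average this over $w=w_i$ for the first identity, and differentiate it in $w$ for the second. ∎

For motivation, suppose that $F=\alpha\|x\|$, that $\Delta=0$, and that nothing is clipped. The residual $f-f_*$ is then

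$$
e(x):=\sigma(b-s\|x\|)-\sigma(1-\|x\|). \tag{3}
$$

The flow reduces to $\dot b=-\mathbb E_xe$ and $\dot a=\alpha\,\mathbb E_x[e\|x\|]$, with $\alpha=\kappa(Q+2a^2)$ for a conserved quantity $Q$. Consider the potential

$$
\Phi(a,b):=\frac{(1-b)^2}{2}+\frac{a^2}{2}-\int_0^a\frac{dv}{\kappa(Q+2v^2)}, \tag{4}
$$

whose gradient is $((s-1)/\alpha,\ b-1)$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, we always have

$$
e(x)^2\le e(x)\big((b-1)-(s-1)\|x\|\big). \tag{5}
$$

Hence $\dot\Phi\le-\mathbb E_xe^2=-2\mathcal L$. When $Q>0$ the potential is bounded below, so the loss must become small. The next section justifies this calculation for the actual network.

## 4 The Dynamics at Polynomial Width

By Lemma A.2, with probability at least $1-5\eta$,

$$
\mathbb E_i\,\sigma(u_i\cdot x)=(\kappa\pm\eta^3)\|x\|\ \text{ for all }x,\qquad \max_j|a_j(0)|\le\eta^5. \tag{6}
$$

We assume (6) from now on, and the rest of the argument is deterministic. Set $\alpha_0=\alpha(0)=\kappa/d$, $a_*=2/R_a$ and $T_0=\eta^2$.

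**Definition 4.1.** A state is *regular* if

$$
\Delta\le\eta^4,\qquad a\ge\eta^3,\qquad \rho^2\ge\frac1{4d},\qquad s+20\eta\le b\le1.
$$

### 4.1 Stage 1: Switching Off the Clipping

While $a$ is small, $f$ is nearly flat and overshoots the target on the heavy tail. This pushes $a$ up to $a_*$, the level at which clipping will stop. Using Lemma A.1, fix a constant $M\ge r_0\ge1$, independent of $d$ and $K$, with $\mathbb E_x[\|x\|\mathbf 1_{\|x\|\le M}]\ge8/\sigma_r$.

**Lemma 4.2.** *Suppose $\rho\le2$, $|a|\le a_*$, $\sigma_r/2\le b\le1$ and $\Delta\le\eta^4$. Then every $\chi_j$ equals $1$ on $\{\|x\|\le M\}$, and $\dot a\ge\alpha$.*

**Lemma 4.3 (Stage 1).** *There is a time $T_1\in(T_0,1)$ such that the state is regular on $[T_0,T_1]$. At time $T_1$ we have $a=a_*$, $\Delta<\eta^4$, and*

$$
\frac1{2d}\le\rho^2\le\frac2d,\qquad \frac{\sigma_r}2\le b\le1. \tag{7}
$$

### 4.2 Controlling the First Layer

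In a regular state the second layer acts as a single neuron. Let $e$ be as in (3), and put $g(y)=\mathbb E_j\,\sigma(b_j-a_jy)$ and $B=\{x:s\|x\|\le2\}$.

**Lemma 4.4.** *Suppose the state is regular and $y=(1\pm4\eta)\alpha\|x\|$. For every $j$:*

*(a) If $\|x\|\le1$, then $b_j-a_jy>0$.*

*(b) If $x\notin B$, then $b_j-a_jy<0$ and $f_*(x)=e(x)=0$.*

*(c) Both $g(y)-f_*(x)$ and $(g(y)-f_*(x))\,\sigma'(b_j-a_jy)$ lie in $[-1,1]$ and equal $e(x)\pm13\eta$.*

The next lemma is the main step, and its proof is where (1) is used. It serves both stages, because it does not depend on how the second layer moves.

**Lemma 4.5 (First layer).** *Suppose the state is regular on $[T_0,\tau]$, where $\tau\le T$. Throughout this interval, $F(x)=(1\pm4\eta)\alpha\|x\|$ for all $x$, and the projections in $\dot w_i$ and $\dot b_j$ are inactive.*

### 4.3 Stage 2: Reaching the Target Accuracy

After $T_1$, the calculation of Section 3 holds up to small errors. The potential $\Phi$ bounds the length of this stage. Together with Lemma 4.2, it also prevents $a$ from falling below $a_*$.

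**Lemma 4.6 (Stage 2).** *There is a time $t\in[T_1,T]$ with $\mathcal L(t)\le\varepsilon$.*

Since (6) holds with probability at least $1-5\eta$, Lemma 4.6 proves Theorem 2.1.

## 5 Conclusion

The theorem of Ren et al. (2023) follows from a pointwise sign condition for the first layer and a two-variable potential for the second. The proof applies to any spherically symmetric density with the tail estimates of Lemma A.1. It relies on the initial directions already being suitable, so targets that force the neurons to rotate would need a further idea.

## A Preliminaries

**Lemma A.1 (Tail).** *There is a constant $r_0\ge1$ such that, for all $d$ and all $r\ge r_0$, the density $p$ of $\|x\|$ satisfies*

$$
p(r)=O(r^{-2}),\qquad \int_r^{2r}v\,p(v)\,dv=\Omega(1).
$$

*All constants here depend only on $\gamma$. In particular, $1/\|x\|$ has density $O(1)$ on $(0,1/r_0]$, and $\mathbb E_x[\|x\|\mathbf 1_{\|x\|\le M}]\to\infty$ as $M\to\infty$, uniformly in $d$.*

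**Lemma A.2 (Initialization).** *The event (6) has probability at least $1-5\eta$.*

**Lemma A.3 (Linearization).** *For a unit vector $u$ and any $z\in\mathbb R^d$,*

$$
\mathbb E_x\big|N(u,\bar x)-N(z,\bar x)-\nabla N(z,\bar x)\cdot(u-z)\big|\le3\|z-u\|^2.
$$

*Proof of Lemma A.1.* Put $\omega=2\pi R_d\gamma\sqrt d=\Theta(d)$ and $y(t)=\sqrt t\,J_{d/2}(t)$. Polar coordinates give

$$
p(r)=\frac dr\,J_{d/2}^2(\omega r)=\frac d\omega\cdot\frac{y(\omega r)^2}{r^2}.
$$

We use Sonin's classical energy argument (Szegő, 1939, §7.31). Bessel's equation reads $y''+qy=0$ with $q=1-(d^2-1)/(4t^2)$. For $t\ge d$ we have $3/4\le q\le1$ and $q'\ge0$.

The energy $H=y'^2+qy^2$ satisfies $H'=q'y^2\in[0,q'H/q]$. So $H$ is nondecreasing and $H/q$ is nonincreasing. The standard asymptotics (DLMF, §10.17) say that, for a constant phase $\vartheta$,

$$
(y,y')=\sqrt{2/\pi}\,\big(\cos(t-\vartheta),-\sin(t-\vartheta)\big)+o(1)\qquad(t\to\infty).
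$$

Thus both $H$ and $H/q$ tend to $2/\pi$, and $3/(2\pi)\le H\le2/\pi$ for $t\ge d$. In particular $|y|,|y'|\le1$ there, which gives the upper bound on $p$.

For the lower bound, $2y^2\ge2qy^2=H-(yy')'$. Hence, for $t\ge\max(d,9)$,

$$
\int_t^{2t}y^2\ge\frac{3t}{4\pi}-1\ge\frac t8.
$$

Taking $t=\omega r$ gives $\int_r^{2r}v\,p(v)\,dv\ge d/(16\omega)$. ∎

*Proof of Lemma A.2.* Let $\zeta_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of $2$, and give

$$
\mathbb E\sup_{\|x\|=1}\big|\mathbb E_i\sigma(u_i\cdot x)-\kappa\big|\le4\,\mathbb E\big\|\mathbb E_i\zeta_iu_i\big\|\le\frac4{\sqrt{m_1}}\le4\eta^4.
$$

By Markov's inequality, the first part of (6) fails with probability at most $4\eta$. By Chebyshev's inequality, the second fails with probability at most $m_2\sigma_2^2/\eta^{10}\le\eta$. ∎

*Proof of Lemma A.3.* Let $\psi(z)=\|z\|z$, so that $N(z,x)=\sigma(\psi(z)\cdot x)$ and $\psi(u)=u$. The quantity inside the absolute value equals

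$$
\sigma'(z\cdot\bar x)\,\bar x\cdot\big[\psi(u)-\psi(z)-D\psi(z)(u-z)\big]+\big(\sigma'(u\cdot\bar x)-\sigma'(z\cdot\bar x)\big)\,u\cdot\bar x.
$$

The map $\psi$ is $C^1$. Away from the origin, $D^2\psi(z)[h,h]=2(\bar z\cdot h)h+(\|h\|^2-(\bar z\cdot h)^2)\bar z$ has norm at most $3\|h\|^2$. So the first term is at most $\frac32\|z-u\|^2$ in absolute value.

The second term vanishes unless exactly one of $u\cdot\bar x$ and $z\cdot\bar x$ is positive. In that case $|u\cdot\bar x|\le\|z-u\|$. This event has probability $\angle(u,z)/\pi$, or $1/2$ if $z=0$, and either value is at most $\|z-u\|$. ∎

## B Stage 1

*Proof of Lemma 4.2.* On $\{\|x\|\le M\}$ we have $0\le F\le\rho^2M\le4M$. Also $|a_j|\le2a_*$ and $b_j\ge3\sigma_r/8$. For large $K$ we get $|a_j|F\le\sigma_r/8$, so every $b_j-a_jF$ lies in $[\sigma_r/4,2]$.

Thus $\chi_j=1$ and $\sigma_r/4\le f\le2$ on this ball. The integrand of $\dot a_j$ is not clipped there, because $|f-f_*|F\le8M\le R_a$. Outside the ball $f_*=0$, so the clipped integrand is nonnegative. Lemma 3.1 and the choice of $M$ give

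$$
\dot a_j\ge\mathbb E_x\big[(\tfrac{\sigma_r}4-f_*)F\,\mathbf 1_{\|x\|\le M}\big]=\alpha\,\mathbb E_x\big[(\tfrac{\sigma_r}4-f_*)\|x\|\,\mathbf 1_{\|x\|\le M}\big]\ge\alpha(2-1).\qquad∎
$$

*Proof of Lemma 4.3.* Put $\bar T=3a_*/\alpha_0\le18/(Kd^{3/2})$. Clipping bounds the speeds. Up to time $\bar T$, each $w_i$ therefore moves by at most $900\sigma_1/K$ and each $b_j$ by at most $18/K$. For large $K$, we have $\bar T<1$ and (7) holds on $[0,\bar T]$. In particular $\alpha_0/2\le\alpha\le2\alpha_0\le1$.

Let $T_1$ be the first time at which $|a|=a_*$, $\Delta=\eta^4$ or $t=\bar T$. Lemma 4.2 applies on $[0,T_1]$ and gives

$$
a(t)\ge\alpha_0t/2-\eta^5. \tag{8}
$$

At $t=\bar T$ the right side exceeds $a_*$, so $T_1<\bar T$.

Next we bound the spread. The integrands for neurons $j$ and $k$ in (2) agree unless $\chi_j(x)\ne\chi_k(x)$. In that event $\|x\|>M$, and $1/\|x\|$ lies between $(a_j/b_j)F(\bar x)$ and $(a_k/b_k)F(\bar x)$. This interval has length $O(\Delta)F(\bar x)$. Conditioning on $\bar x$, and using Lemma A.1 and $\mathbb E_xF(\bar x)=\alpha$, shows that the event has probability $O(\alpha_0\Delta)$.

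The two velocities therefore differ by $O(R_a\alpha_0\Delta)$. Since $R_a\alpha_0\bar T=6$ and $\Delta(0)\le2\eta^5$, Grönwall's inequality gives $\Delta=O(\eta^5)<\eta^4$ on $[0,T_1]$. Hence $|a(T_1)|=a_*$, and (8) forces $a(T_1)=a_*$.

Finally, $|\dot a|\le R_a$ gives $T_1\ge(a_*-\eta^5)/R_a>T_0$. On $[T_0,T_1]$, (8) gives $a\ge\eta^3$, and $s+20\eta\le a_*+20\eta\le\sigma_r/2\le b$. So the state is regular there. ∎

## C The First Layer

*Proof of Lemma 4.4.* Regularity gives $a_j=(1\pm\eta)a>0$ and $b_j=b\pm\eta>0$. Therefore

$$
b_j-a_jy=b-s\|x\|\pm\eta(1+6s\|x\|).
$$

Parts (a) and (b) follow from this and $s+20\eta\le b\le1$.

On $B$ the error is at most $13\eta$. Together with (b), this gives $g(y)-f_*(x)=e(x)\pm13\eta$ for all $x$. If $x\in B$ and $b_j-a_jy\le0$, then $f_*(x)=0$ by (a), and $b-s\|x\|\le13\eta$. So $0\le e(x)\le13\eta$, which gives the second estimate in (c). The range $[-1,1]$ follows from $0\le g(y)\le b\le1$. ∎

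*Proof of Lemma 4.5.* Let $z_i=w_i/\rho$, so that $\mathbb E_i\|z_i\|^2=1$, and define

$$
\delta=\mathbb E_i\|z_i-u_i\|^2=2-2\,\mathbb E_i[z_i\cdot u_i].
$$

Each $w_i$ moves by at most $R_w\eta^2$ before $T_0$. Hence $\|z_i-u_i\|=O(d^{3/2}\eta^2)\le\eta^{3/2}$ at $T_0$. In particular, the bounds

$$
\delta\le\kappa^2\eta^2,\qquad \max_i\|z_i\|\le2 \tag{9}
$$

hold strictly at $T_0$. We work on any interval $[T_0,t]\subseteq[T_0,\tau]$ on which (9) holds. We show that the conclusions of the lemma hold there and that (9) remains strict. By continuity, this covers all of $[T_0,\tau]$.

*Step 1: consequences of (9).* We have $\big\|\|z_i\|z_i-u_i\big\|\le3\|z_i-u_i\|$. With (6), this gives

$$
F(x)/\rho^2=\mathbb E_iN(z_i,x)=\big(\kappa\pm(\eta^3+3\sqrt\delta)\big)\|x\|=(1\pm4\eta)\kappa\|x\|.
$$

So Lemma 4.4 applies with $y=F(x)$. Since $|f-f_*|\le1$, the projection in $\dot b_j$ is inactive. Since $|S|\le a\mathbf 1_B$,

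$$
\|S(x)\nabla N(w_i,x)\|\le a\cdot4\rho\cdot\frac2s=\frac8{\kappa\rho}\le48d,
$$

so the projection in $\dot w_i$ is inactive too.

*Step 2: the sign condition.* Put $q(y)=\mathbb E_j[a_j\sigma'(b_j-a_jy)]$ and $S_x(y)=(g(y)-f_*(x))\,q(y)$. Then $S(x)=S_x(F(x))$. Define

$$
\tilde S(x)=S_x(\alpha\|x\|),\qquad \xi=S-\tilde S.
$$

Both $g$ and $q$ are nonnegative and nonincreasing. If $\|x\|>1$, then $S_x=gq$ is nonincreasing. If $\|x\|\le1$, then $q=a$ at both arguments by Lemma 4.4(a), so $\xi(x)=a\big(g(F(x))-g(\alpha\|x\|)\big)$. In both cases (1) holds.

By Lemma 4.4(b) and (c), both $S$ and $\tilde S$ vanish outside $B$ and equal $a(e\pm13\eta)$ on $B$. Hence

$$
|\xi(x)|\,\|x\|\le\frac{52\eta}{\alpha}\le\lambda:=\frac{208\eta}{\alpha_0}=O(d^{3/2}\eta). \tag{10}
$$

*Step 3: dividing out the scale.* By Lemma 3.1, the radial signal $\tilde S$ contributes to $\dot w_i$ a multiple of $w_i$, with the same factor for every $i$. Since $\nabla N$ is $1$-homogeneous in $w$,

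$$
\dot z_i=v_i-\theta z_i,\qquad v_i:=\mathbb E_x[\xi(x)\nabla N(z_i,x)],
$$

for a scalar $\theta$ that does not depend on $i$. Differentiating $\mathbb E_i\|z_i\|^2=1$ shows that $\theta=\mathbb E_i[z_i\cdot v_i]$. By (10), $\|v_i\|\le2\lambda\|z_i\|$. Thus $|\theta|\le2\lambda$ and $\|\dot z_i\|\le4\lambda\|z_i\|$.

*Step 4: the angle.* Using $\mathbb E_i[z_i\cdot(z_i-u_i)]=\delta/2$, we get

$$
\begin{aligned}
\tfrac12\dot\delta&=\mathbb E_i\mathbb E_x\big[\xi(x)\,\nabla N(z_i,x)\cdot(z_i-u_i)\big]-\tfrac12\theta\delta\\
&\le\mathbb E_x\big[\xi(x)\,\mathbb E_i\big(N(z_i,x)-N(u_i,x)\big)\big]+4\lambda\delta\\
&\le\rho^{-2}\,\mathbb E_x\big[\xi(x)\big(F(x)-\alpha\|x\|\big)\big]+\lambda\eta^3+4\lambda\delta\\
&\le\lambda\eta^3+4\lambda\delta.
\end{aligned}
$$

The first inequality uses Lemma A.3, homogeneity in $x$, and (10). The second uses (6) and (10). The third is (1).

Now $\lambda T=O(d^{5/2}\eta/\varepsilon)=O(c)$ and $\delta(T_0)\le\eta^3$. For small $c$, Grönwall's inequality gives

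$$
\delta\le2\eta^3e^{8\lambda T}<\kappa^2\eta^2,\qquad \|z_i\|\le(1+\eta^{3/2})e^{4\lambda T}<2.
$$

So (9) remains strict. ∎

## D Stage 2

*Proof of Lemma 4.6.* Suppose that $\mathcal L>\varepsilon$ on $[T_1,T]$. Let $\tau\in[T_1,T]$ be the largest time such that the state is regular and $a\ge a_*$ throughout $[T_1,\tau]$. It exists because these conditions are closed and hold at $T_1$. We show that $\tau<T$ and that the conditions persist beyond $\tau$, which is a contradiction.

*Step 1: the velocities.* By Lemma 4.3, Lemma 4.5 applies on $[T_0,\tau]$. On $[T_1,\tau]$, wherever $\chi_j=1$ we have $F<b_j/a_j\le2/a_*=R_a$. Since $|f-f_*|\le1$, none of the three projections is active.

On $B$ we have $F\le3/a$. Lemmas 4.4 and 3.1 therefore give

$$
\dot b=-\mathbb E_xe\pm O(\eta),\qquad \dot a_j=\alpha\,\mathbb E_x[e\|x\|]\pm O(\eta/a),\qquad \mathbb E_xe^2\ge2\varepsilon-O(\eta). \tag{11}
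$$

*Step 2: spread and balance.* With $h_j=b_j-a_jF$,

$$
\frac12\frac d{dt}\|(a_j,b_j)-(a_k,b_k)\|^2=-\mathbb E_x\big[(f-f_*)(\chi_j-\chi_k)(h_j-h_k)\big]\le0.
$$

Indeed, $\chi_j=\chi_k$ on the unit ball, $f-f_*\ge0$ outside it, and $\sigma'$ is nondecreasing. So $\Delta\le\Delta(T_1)<\eta^4$.

Since $w\cdot\nabla N=2N$, we also have

$$
\frac d{dt}\rho^2=4\,\mathbb E_x[SF]=4\,\mathbb E_j[a_j\dot a_j]. \tag{12}
$$

Thus $Q:=\rho^2-2\,\mathbb E_ja_j^2$ is constant. At $T_1$ we have $2\,\mathbb E_ja_j^2\le8a_*^2<1/(4d)$, so (7) gives $1/(4d)<Q\le2/d$. In particular $\rho^2>1/(4d)$, and $s\ge a_*\alpha_0/4=\Omega(d^{-9/2})$.

*Step 3: the potential.* Define $\Phi$ by (4) with this $Q$. Since $0\le\mathbb E_ja_j^2-a^2\le\eta^8$, we have $\alpha=\kappa(Q+2a^2\pm2\eta^8)$. It follows that $\partial_a\Phi=(s-1)/\alpha\pm\eta$. Using (11), (5) and $|\dot a|\le R_a$,

$$
\begin{aligned}
\dot\Phi&\le-\mathbb E_x\big[e\,\big((b-1)-(s-1)\|x\|\big)\big]+O(\eta/s+\eta R_a)\\
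&\le-2\varepsilon+O(d^{9/2}\eta)\le-\varepsilon.
\end{aligned}
$$

At $T_1$ we have $\Phi\le1$. Extending the integral in (4) to infinity gives $\Phi\ge-\pi/(2\kappa\sqrt{2Q})\ge-7d$. Hence $\tau\le T_1+8d/\varepsilon<T$.

*Step 4: the boundary.* The conditions on $\Delta$ and $\rho$ are strict at $\tau$ by Step 2, and $a\ge a_*>\eta^3$. Three inequalities remain. We check that whenever one is tight at $\tau$, the flow points strictly inward.

- **Case $a=a_*$.** Here $a(\tau)=a(T_1)$ and $\Phi$ has not increased, so $b(\tau)\ge b(T_1)\ge\sigma_r/2$. Also $\rho^2\le Q+8a_*^2\le4$. Lemma 4.2 gives $\dot a>0$.

- **Case $b=1$.** Since $s\le1$, we have $0\le e\le1$. By (11), $\dot b\le-\mathbb E_xe^2+O(\eta)<0$.

- **Case $b=s+20\eta$.** Here $\sigma(b-s\|x\|)\le sf_*(x)+20\eta$, so $-1\le e\le20\eta$. Hence $e^2\le|e|\le40\eta-e$, and (11) gives $\dot b\ge2\varepsilon-O(\eta)$. Since $e$ vanishes outside $B$, (11) also gives $\dot a_j\le O(\eta/a)$. Then (12) gives $\dot\alpha\le O(\eta)$. Using $a\alpha\le1$,
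$$
\dot s=\alpha\dot a+a\dot\alpha\le O(\eta)\big(a^{-2}+\alpha^{-1}\big)=O(d^6\eta)=O(c\varepsilon).
$$
For small $c$, it follows that $\dot b-\dot s>0$.

All the conditions therefore hold on a longer interval, contradicting the choice of $\tau$. ∎
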